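# Matrices coupled in a loop. How many integrations are needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\ge3$ complex hermitian $n\times n$ matrices with real bilinear couplings, we count the integrations needed to write down the joint density of the eigenvalues. The integrand may be any finite sum of products of algebraic functions and their exponentials, constant powers and logarithms. If the matrix of couplings has rank-width at most one, $(2p-5)n$ integrations suffice. In every other case, including every closed chain of five or more matrices with nonzero couplings, at least $n^2/8-(p+5)n$ are necessary.

## 1. Introduction

Let $A_1,\dots,A_p$ be complex hermitian $n\times n$ matrices whose elements have a density proportional to

$$\exp\Big[-\sum_j \operatorname{tr}V_j(A_j)+\sum_{i<j}c_{ij}\operatorname{tr}A_iA_j\Big].\tag{1.1}$$

The couplings $c_{ij}=c_{ji}$ are real, and the $V_j$ are real polynomials for which (1.1) is integrable. Write $x_j\in\mathbb R^n$ for the eigenvalues of $A_j$ and $\Delta(x_j)=\prod_{a<b}(x_{jb}-x_{ja})$. The eigenvalues have the density

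$$F(x)=C\,Z_c(x)\prod_{j=1}^p\Delta(x_j)^2e^{-\sum_aV_j(x_{ja})},\tag{1.2}$$

where $Z_c$ is an average over $p$ independent Haar unitary matrices,

$$Z_c(x)=\int\exp\Big[\sum_{i<j}c_{ij}\operatorname{tr}A_iA_j\Big]\prod_jdU_j,\qquad A_j=U_j\operatorname{diag}(x_j)U_j^*.\tag{1.3}$$

Join $i$ to $j$ when $c_{ij}\ne0$. If this graph is a forest, $Z_c$ is a product over its edges of the Harish-Chandra–Itzykson–Zuber integrals [2]

$$I_\gamma(x,y)=\int e^{\gamma\operatorname{tr}(\operatorname{diag}(x)U\operatorname{diag}(y)U^*)}dU\ \propto\ \frac{\det[e^{\gamma x_ay_b}]}{\Delta(x)\Delta(y)}.\tag{1.4}$$

For the open chain, Eynard and Mehta [1] deduced that each correlation function is one determinant. Its order is at most $pn$, and its entries involve at most $2p-2$ integrations. They remarked that once the graph has a loop, even the density is unknown.

Some loops can be opened. Kazakov [3] turned the complete graph with equal couplings into a star by adding a Gaussian matrix. In the review [4], where solving a model means reducing its $\sim n^2$ integrations to $\sim n$, he notes that such devices can be combined, and that the closed chain is unsolved. Morozov [5] gives the closed chain as an example of a model which is not an eigenvalue model, and generic multi-matrix models are commonly regarded as irreducible [6]. We know of no proof of a statement of this kind.

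Here we determine exactly which fixed couplings allow $F$ to be written with $O(n)$ integrations, for a class of integrands defined in section 2. For all other couplings the number of integrations is of order $n^2$, as in (1.3) itself. The result concerns exact integral formulas at finite $n$. It does not cover infinite sums, or integrands such as $x^u$ with a variable exponent.

The lower bound is in the spirit of the monodromy theorem [7], which limits the powers of logarithms that an integral of given dimension can produce. From $Z_c$ we extract a hypergeometric equation whose solutions contain about $n^2/8$ powers of the logarithm. Section 2 contains the statements and section 3 their proofs.

## 2. The number of integrations

We first say what counts as a formula. Call an analytic function on a connected open subset of $\mathbb R^N$ **triangular** if, near some point, it belongs to a finite list $g_1,\dots,g_l$ of complex valued analytic functions with

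$$dg_k=\sum_{j\le k}\eta_{kj}\,g_j,\tag{2.1}$$

where the one-forms $\eta_{kj}$ have algebraic coefficients. Sums and products of triangular functions are triangular. If $a$ is algebraic and $\alpha$ is a constant, then $a$, $e^a$, $a^\alpha$, $\log a$, $\operatorname{erf}a$ and the polylogarithms of $a$ are triangular. A function is **piecewise triangular** if it is triangular on each component of the complement of the zeros of some nonzero polynomial. It may vanish on some components, so semialgebraic domains of integration are allowed.

An **$m$-fold formula** for $Z_c$ is an identity

$$Z_c(x)=\int du^{(k)}\cdots\int du^{(1)}\ g(x,u),\qquad u=(u^{(1)},\dots,u^{(k)})\in\mathbb R^m,\tag{2.2}$$

valid almost everywhere on some ball $\Omega\subset\mathbb R^{pn}$, with $g$ piecewise triangular on $\Omega\times\mathbb R^m$. At each stage, the function being integrated must be absolutely integrable when the current block $u^{(i)}$ ranges over its whole space and the remaining variables range over any compact set. There is no restriction on degrees, on the number of terms, or on how $g$ depends on $n$ and $c$. By (1.2), formulas for $F$ and for $Z_c$ are equivalent, whatever the potentials.

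Next we describe the couplings. The **rank** of a partition $S|T$ of $\{1,\dots,p\}$ is the rank of $[c_{ij}]_{i\in S,j\in T}$. The matrix $c$ has **rank-width at most one** if there is a tree with leaves $1,\dots,p$, and all other vertices of degree three, in which every edge separates the leaves into a partition of rank at most one. For couplings equal to 0 or 1, these are the distance-hereditary graphs [8].

Call $c$ **prime** if $p\ge4$ and every partition with $|S|,|T|\ge2$ has rank at least two. We shall check that the rank-width exceeds one exactly when $c$ has a prime principal submatrix.

**Theorem.** Let $p\ge3$, let $c$ be real, and put $r=\lfloor n/2\rfloor$.

(a) Suppose that $c$ has rank-width at most one. Then there are a forest on $p+h$ vertices, with $h\le2p-5$, and complex constants $\gamma_k,\gamma_{kl}$, such that

$$Z_c(x)\propto\int\prod_{k=p+1}^{p+h}\Delta(x_k)^2dx_k\ \prod_{k=1}^{p+h}e^{\gamma_k|x_k|^2}\prod_{\text{edges }kl}I_{\gamma_{kl}}(x_k,x_l).\tag{2.3}$$

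With the blocks $x_k$ integrated in a suitable order, this is an $hn$-fold formula. Moreover $Z_c$ is itself triangular.

(b) Suppose that $c$ has rank-width greater than one. Then every $m$-fold formula for $Z_c$ satisfies

$$m\ \ge\ \binom r2-(p+4)n\ \ge\ \frac{n^2}8-(p+5)n.\tag{2.4}$$

For fixed $p$ the order $n^2$ is exact. Indeed, setting $U_p=1$ in (1.3) and using the Cayley parametrization for the other $U_j$ gives a $(p-1)n^2$-fold formula.

**Corollary 1.** Consider the closed chain with nonzero real couplings $c_j\operatorname{tr}A_jA_{j+1}$, where $A_{p+1}=A_1$. It falls under (a) if $p=3$, or if $p=4$ and $c_1c_3=c_2c_4$. In all other cases it falls under (b).

**Corollary 2.** Let $c$ be as in (b). Suppose that on some ball $F$ is an $M\times M$ determinant with entries of the form $\int_{\mathbb R^b}g(x,u)\,du$, where each $g$ is piecewise triangular and $\int|g|\,du$ is bounded. Then $Mb\ge n^2/8-(p+5)n$.

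The formula of [1] has $M=pn$ and $b=2p-2$. For large $n$, no formula of that size and type exists for a closed chain of five matrices.

## 3. Proofs

Part (b) will follow from five lemmas about an integer that we call the level. It is an analogue for differential equations of Grothendieck's niveau filtration.

Varieties below are smooth, complex and quasi-projective. Modules are algebraic holonomic $\mathcal D$-modules, and $h_+$ denotes the direct image; see [9] for the standard formalism. A rank one connection is a line bundle with a flat algebraic connection, possibly irregular at infinity.

A simple module on $X$ has **level at most $d$** if, up to a shift, it is a direct summand of a complex $h_+L$, where $h:U\to X$ is a morphism, $\dim U\le d$, and $L$ is a rank one connection on $U$. A module has level at most $d$ if all its composition factors do. This property passes to submodules, quotients and extensions.

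Let $\mathcal D_N$ be the algebra of differential operators in $N$ variables with polynomial coefficients. A distribution $u$ on an open set $\Omega\subset\mathbb R^N$ has level at most $d$ if $\mathcal D_Nu$ is holonomic of level at most $d$. Such distributions form a vector space. Rational functions and maps are understood to have denominators which do not vanish on the open set in use.

**Lemma 1.** If $\dim U\le d$ and $L$ has rank one, the cohomology modules of $h_+L$ have level at most $d$. The bound $d$ is preserved by taking cohomology modules of direct images, and by tensoring with a rank one connection. An inverse image by a smooth morphism with fibres of dimension $k$ replaces $d$ by $d+k$.

**Lemma 2.** If $H_k(t)=\sum_{\ell\ge0}t^\ell/(\ell!)^k$ has level at most $d$, then $k\le d$.

**Lemma 3.** A triangular function of $N$ variables has level at most $N$. Furthermore:

(i) If $u$ has level at most $d$, so do its restrictions to open subsets and its analytic continuations, the products $Re^{R'}u$ with $R,R'$ rational, and its compositions with real rational local diffeomorphisms. If $u$ is entire, so do its compositions with invertible complex linear maps.

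(ii) If $u$ has level at most $d$, it has level at most $d+k$ when regarded as depending on $k$ additional variables. If $u$ is tempered on $\mathbb R^N$, its Fourier transform has level at most $d+N$.

(iii) If $u$ has level at most $d$, so does its image under a real rational map $\varphi:\Omega\to\Omega'$ which is proper on its support.

(iv) Let $u$ be a complex Radon measure on $\Omega$ and $q$ a real polynomial. If $u$ has level at most $d$ on $\{q>0\}$, then $1_{q>0}\,u$ has level at most $d$ on $\Omega$.

(v) Let $u_\varepsilon$, $0\le\varepsilon<1$, be a vaguely continuous family of Radon measures on $\Omega$. If $d\varepsilon\,u_\varepsilon$ has level at most $d$ on $(0,1)\times\Omega$, so does $u_0$ on $\Omega$. In particular, parameters in a continuous family may be frozen.

(vi) If a function $u(x,y)$ on $\Omega\times\mathbb R^k$ has level at most $d$ and is integrable on $K\times\mathbb R^k$ for each compact $K$, then $\int u\,dy$ has level at most $d$.

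For the last two lemmas, let $A,B$ be independent unitarily invariant matrices with fixed spectra $y_1,y_2\in\mathbb R^n$. Let $P_{y_1,y_2}$ be the joint law of the spectra $y_3$ of $A+B$ and $y_4$ of $A+\lambda B$, each listed in random order. This law depends continuously on $(y_1,y_2)$. Define a measure on $\mathbb R^{4n}$ by

$$\mathcal P_\lambda=dy_1\,dy_2\,P_{y_1,y_2}(dy_3,dy_4).\tag{3.1}$$

**Lemma 4.** If $c$ is real with rank-width greater than one, and $Z_c$ has level at most $d$, then $\mathcal P_\lambda$ has level at most $d+4n$ for some real $\lambda\ne0,1$.

**Lemma 5.** Let $n\ge4$ and $\lambda\ne0,1$. If $\mathcal P_\lambda$ has level at most $d$, then $H_k$ with $k=\binom r2+1$ has level at most $d+1$.

Besides resolution of singularities, we rely on three known results.

**Mochizuki's theorem** [10]. The direct image of a simple holonomic module under a morphism of smooth projective varieties is a direct sum of shifted simple modules.

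**Nearby cycles** [11]. Let $h$ be a regular function on $Y$ and $M$ a holonomic module on which $h$ is invertible. Let $t$ act on $M[s]h^s$ by $s\mapsto s+1$, so that $t\partial_t=-s-1$. This space has the Kashiwara–Malgrange filtration by $\mathcal D_Y[s]$-submodules $V^\alpha$. Every local section is sent into $V^{>0}$ by a power of $t$, and $t\partial_t$ is nilpotent on $\psi M=V^0/V^{>0}$. For general holonomic $M$ one has $\psi M=\psi(M[1/h])$. The functor $\psi$ is exact and commutes with proper direct images, compatibly with $t\partial_t$. At a regular singular point on a curve, the Jordan blocks of $t\partial_t$ on $\psi M$ have the sizes of the unipotent blocks of the monodromy.

**Bernstein's theorem** [12]. If $u$ belongs to a holonomic module on which a polynomial $q$ is invertible, then $b(s)q^su=P(s)q^{s+1}u$ for some nonzero polynomial $b$ and some $P\in\mathcal D_N[s]$.

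**Proof of lemma 1.** We may take $U$ connected. Let $\bar X$ be a smooth projective completion of $X$. Choose an open embedding $j:U\to Y$, with $Y$ smooth and projective, such that $E=Y\setminus U$ is a simple normal crossing divisor and $h$ extends to $\bar h:Y\to\bar X$.

Take local analytic coordinates with $E=\{z_1\cdots z_l=0\}$. The connection form of $j_+L$ is closed, so it equals $df+\sum\alpha_i\,dz_i/z_i$, with constants $\alpha_i$ and a meromorphic function $f$ whose poles lie on $E$. Since $f$ is determined up to a holomorphic function, the sheaves $\mathcal O+\mathcal Of$ glue to a coherent fractional ideal. It is algebraic because $Y$ is projective.

After further blow-ups over $E$ this ideal is locally principal. Then near each point either $f$ is holomorphic, or $1/f$ is a monomial times a unit. Changing the generator, or multiplying one coordinate by a unit, we may assume that $f=0$ or $f=z^{-\mu}$. In the first case put $\mu=0$.

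Thus $j_+L$ is locally spanned over $\mathcal O$ by the symbols $e_\beta=z^\beta e^f$, with $\beta\in\alpha+\mathbb Z^l$. Writing $1_i$ for the $i$th unit vector, we have

$$\begin{aligned}\mu_i\,e_{\beta-1_i}&=z^{\mu-1_i}(\beta_i-z_i\partial_i)\,e_\beta&&\text{if }\mu_i>0,\\ \beta_i\,e_{\beta-1_i}&=\partial_ie_\beta&&\text{if }\mu_i=0.\end{aligned}\tag{3.2}$$

Call a component of $E$ removable if $\mu_i=0$ and $\alpha_i\in\mathbb Z$ along it. If there is none, $j_+L$ is simple. Indeed, a nonzero submodule agrees with it on $U$, so locally it contains $e_\beta$ for large $\beta$, and then for all $\beta$ by (3.2).

If $E_1$ is removable, $L$ extends to a connection $L'$ on the complement $U'$ of the other components. Then $j_+L$ is an extension of the direct images of $L'$ and of $L'|_{E_1\cap U'}$. Both have the same local form as $L$, the first with fewer boundary components and the second in lower dimension. By induction, every composition factor of $j_+L$ is the full direct image of a rank one connection on a locally closed smooth subvariety of $Y$.

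Apply Mochizuki's theorem to each of these factors and restrict to $X$. By the long exact sequence, every composition factor of the cohomology of $h_+L$ is one of the resulting direct summands. It therefore has level at most $d$.

It suffices to prove the other assertions for a simple summand of $h_+L$. They follow from the first assertion by composition of direct images, the projection formula and base change, respectively. ∎

**Proof of lemma 2.** The function $H_k$ solves

$$\big[(t\partial_t)^k-t\big]H_k=0.\tag{3.3}$$

This is the Kloosterman equation. It is irreducible, because it has order $k$ and its only slope at infinity is $1/k$ [13]. So $\mathcal D_1H_k$ has a composition factor whose restriction to $\mathbb C^*$ is the connection (3.3).

The origin is a regular singular point. A basis of solutions there is given by the coefficients of $1,\rho,\dots,\rho^{k-1}$ in

$$\sum_{\ell\ge0}\frac{t^{\ell+\rho}}{[(1+\rho)\cdots(\ell+\rho)]^{k}}.$$

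The last one contains $(\log t)^{k-1}$, so the monodromy is a single unipotent block of size $k$.

By hypothesis this connection occurs in some $h_+L$, with $h:U\to\mathbb C^*$ and $\dim U\le d$. Take $Y$ as in the preceding proof, with $\bar X=\mathbb P^1$. By the properties of $\psi$, it is enough to show that $(s+1)^d$ annihilates $\psi(j_+L)$.

Near a point over $t=0$ we have $h=wz^\nu$, with $w$ a unit. The operators $w^s\partial_iw^{-s}$ belong to $\mathcal D_Y[s]$. Hence (3.2) applies to $e_\beta h^s=w^se_{\beta+s\nu}$, and gives for every $K$

$$b_K(s)\,e_\beta h^s\in\mathcal D_Y[s]\,e_\beta h^{s+K},\qquad b_K(s)=\prod_{i:\,\mu_i=0}\ \prod_{a=1}^{K\nu_i}(\beta_i+\nu_is+a).\tag{3.4}$$

For large $K$ the right side of the inclusion lies in $V^{>0}$. Each $i$ contributes only simple roots to $b_K$, so $-1$ is a root of multiplicity at most $d$.

Every local section of $(j_+L)[s]h^s$ is an $\mathcal O[s]$-multiple of some $e_\beta h^s$. Each local section of $\psi(j_+L)$ is therefore killed by one of the polynomials $b_K$. It is also killed by a power of $s+1$, and hence by $(s+1)^d$. ∎

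**Proof of lemma 3.** Let $\mathbb K$ be a finite extension of $\mathbb C(x)$ containing the coefficients in (2.1). The $\mathbb K$-spans of $g_1,\dots,g_k$ form a chain of differential modules with quotients of dimension at most one. So a triangular function is a section of an iterated extension of rank one connections, on an affine variety étale over $\mathbb C^N$. It generates a submodule of the direct image, and lemma 1 bounds its level by $N$.

(i) Restriction and continuation preserve differential equations. In the other cases the new module is a subquotient of one obtained from $\mathcal D_Nu$ by an étale inverse image, a rank one twist and a direct image from an open subset.

(ii) Adding variables is an inverse image by a projection. The Fourier transform of a module is obtained by adding $N$ variables, twisting by $e^{\mathrm ix\cdot y}$ and taking a direct image.

(iii) The distribution $u(x)\delta(v)$ generates the direct image of $\mathcal D_Nu$ under a linear embedding. By (i), the module $M$ generated by $u(x)\delta(v-\varphi(x))$ has level at most $d$. Its elements have proper support over $\Omega'$, so they can be integrated in $x$. This integration factors through $M/\sum_i\partial_{x_i}M$, which is a cohomology module of the direct image of $M$.

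(iv), (v) We use Bernstein's method of continuation. Let $M$ be the module generated over $\mathcal D_N[1/q]$ by the restriction of $u$ to $\{q>0\}$. It has level at most $d$.

Take a smooth function $\chi$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. An element $v\in M$ is a finite sum of derivatives of a measure, multiplied by polynomials and negative powers of $q$. Hence, for large $\operatorname{Re}s$, the limit

$$q_+^sv=\lim_{\eta\downarrow0}\chi(q/\eta)\,q^sv$$

is a distribution on $\Omega$, holomorphic in $s$. Terms in which $\chi$ is differentiated tend to zero, so $q^sv\mapsto q_+^sv$ is $\mathcal D_N[s]$-linear on

$$M[s]q^s=\bigcup_l\mathcal D_N[s]\,q^{s-l}u.$$

Bernstein's equation continues all these distributions meromorphically in $s$.

Fix an integer $s_0$. Since $b(s_0-l)\ne0$ for all large $l$, their pole orders at $s_0$ have a common bound. Taking a given Laurent coefficient at $s_0$ is therefore a $\mathcal D_N$-linear map on the quotient of $M[s]q^s$ by some power of $s-s_0$. That quotient is an iterated extension of copies of $M$. So every Laurent coefficient of $q_+^su$ at $s_0$ has level at most $d$.

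For (iv), let $s\downarrow0$ and use dominated convergence. For (v), take $q=\varepsilon$ and $u=d\varepsilon\,u_\varepsilon$, extended by zero to $\varepsilon<0$. Then $(s+1)\varepsilon_+^su\to\delta(\varepsilon)u_0$ as $s\downarrow-1$, and (iii) removes the variable $\varepsilon$.

(vi) Substitute $y_i=v_i/(1-v_i^2)$ with $|v_i|<1$, and multiply by the Jacobian. Extend by zero to $v\in\mathbb R^k$, using (iv) with $q=\prod(1-v_i^2)^2$. Then apply (iii) to the projection. ∎

**Proof of lemma 4.** We reduce $c$ to a prime matrix of order four and then take a Fourier transform. The first two steps adapt the split decomposition of graphs and the reduction of prime graphs [14].

*A prime submatrix.* Take a minimal principal submatrix of rank-width greater than one. Its order is at least four. Suppose that it has a partition $S|T$ of rank at most one, with $|S|,|T|\ge2$. Choose $i\in S$ and $j\in T$, with $c_{ij}\ne0$ if possible. By minimality, the submatrices on $S\cup\{j\}$ and $T\cup\{i\}$ have trees as in the definition. Remove the leaf $j$ from the first tree and the leaf $i$ from the second, and fuse the two loose edges.

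All columns of the block $S\times T$ are multiples of column $j$, and all its rows are multiples of row $i$. So every edge of the new tree has rank at most one, a contradiction. The submatrix is therefore prime. Conversely, a prime principal submatrix forces rank-width greater than one, since any four leaves of a cubic tree are separated into two pairs by some edge.

Setting the other $x_j$ to zero, by (v), we may assume that $c$ is prime.

*Reduction to order four.* For any complex couplings indexed by $0,1,2,\dots$ and any $\tau>0$, the Gaussian integral over $A_0$ gives

$$\int Z_c\,\Delta(x_0)^2e^{-|x_0|^2/2\tau}dx_0\ \propto\ e^{\frac\tau2\sum_{j\ge1}c_{0j}^2|x_j|^2}Z_{c'},\qquad c'_{ij}=c_{ij}+\tau c_{0i}c_{0j}.\tag{3.5}$$

By (i) and (vi), passing from $Z_c$ to $Z_{c'}$ preserves the bound on the level.

Let $c$ be prime of order at least five, with one vertex relabelled 0. Let $S|T$ be a partition of the other vertices, with $|S|,|T|\ge2$. Its block in $c'$ has the form $R+\tau uv^T$, where both $(R\ \ u)$ and $(R^T\ \ v)$ have rank at least two.

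The $2\times2$ minors of this block are affine in $\tau$. If they all vanished for two values of $\tau$, they would vanish for every value. Then $R=ab^T$ with $a,u$ independent and $b,v$ independent, and $R+uv^T$ would have rank two, which is absurd. So $c'$ is prime for all but finitely many $\tau$. Repeating this, we reach $p=4$.

*Choice of a diagonal.* For $p=4$, primality says that $c_{12}c_{34}$, $c_{13}c_{24}$ and $c_{14}c_{23}$ are distinct. Relabel so that the last two are nonzero. We claim that real diagonal entries can be added to $c$ to give a symmetric matrix $\hat c$ of rank two. Put

$$R=\begin{pmatrix}c_{13}&c_{14}\\c_{23}&c_{24}\end{pmatrix},\qquad S=\begin{pmatrix}\alpha&c_{34}\\c_{34}&\beta\end{pmatrix},\qquad \hat c=\begin{pmatrix}RS^{-1}R^T&R\\R^T&S\end{pmatrix}.$$

We need $\alpha\beta\ne c_{34}^2$ and

$$c_{12}(\alpha\beta-c_{34}^2)=c_{13}c_{23}\,\beta+c_{14}c_{24}\,\alpha-c_{34}(c_{13}c_{24}+c_{14}c_{23}).\tag{3.6}$$

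For all but at most one $\alpha$, this determines $\beta$. If also $\alpha\beta=c_{34}^2$, the right side vanishes. Its coefficients of $\alpha$ and $\beta$ are nonzero, so this happens for at most two values of $\alpha$. The claim follows.

Write $\hat c=N^TGN$, with $N$ real of size $2\times4$ and $G$ real, symmetric and invertible. A minor of $\hat c$ with complementary rows and columns is $\det G$ times two complementary minors of $N$. By primality, the columns of $N$ are pairwise independent.

For hermitian $B_1,B_2$ put $L_j=N_{1j}B_1+N_{2j}B_2$. After a linear change of $(B_1,B_2)$, the $L_j$ are nonzero multiples of $A$, $B$, $A+B$ and $A+\lambda B$, with $\lambda\ne0,1$.

*The Fourier transform.* Let $\mathcal M$ be the image of $dB_1dB_2$ under the spectra $y_1,\dots,y_4$ of the $L_j$, symmetrized within each spectrum. The measure $\mathcal M/|\prod_j\Delta(y_j)|$ is tempered. To see this, apply the Cauchy–Schwarz inequality to the factors $1/\Delta(y_1)\Delta(y_2)$ and $1/\Delta(y_3)\Delta(y_4)$, with the weight $(1+|y|^2)^{-n-1}$. Each of the pairs $(L_1,L_2)$ and $(L_3,L_4)$ is a system of coordinates, and its eigenvalue Jacobian cancels the squared factor.

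The squares of three pairwise independent linear forms span the binary quadratic forms. So there are real $\kappa_j$ with

$$-\tfrac12\sum_{a,b}(G^{-1})_{ab}\operatorname{tr}B_aB_b=\sum_j\kappa_j\operatorname{tr}L_j^2.$$

The Fresnel formula then reads

$$e^{\frac{\mathrm i}2\sum_{j,k}\hat c_{jk}\operatorname{tr}A_jA_k}\ \propto\ \int e^{\mathrm i\sum_j(\operatorname{tr}A_jL_j+\kappa_j\operatorname{tr}L_j^2)}\,dB_1dB_2.$$

Averaging over the $U_j$ with (1.4), we obtain

$$Z_c(e^{\mathrm i\pi/4}x)\prod_j\Delta(x_j)e^{\frac{\mathrm i}2\hat c_{jj}|x_j|^2}\ \propto\ \int e^{\mathrm ix\cdot y}\prod_j\frac{e^{\mathrm i\kappa_j|y_j|^2}}{\Delta(y_j)}\ \mathcal M(dy).\tag{3.7}$$

This is an identity of tempered distributions, with a nonzero constant. To justify it, insert $e^{-\eta|y|^2}$ and let $\eta\downarrow0$. The Gaussian integral converges boundedly in the $A_j$, and the right side converges because the measure is tempered.

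By (i) and (ii), $\mathcal M$ has level at most $d+4n$. After rescaling the $y_j$, it is a constant multiple of $q\,\mathcal P_\lambda$, with $q=\Delta(y_1)^2\Delta(y_2)^2$. Since $\mathcal P_\lambda$ gives no mass to $\{q=0\}$, (i) and (iv) complete the proof. ∎

**Proof of lemma 5.** We choose $A$ and $B$ so that the two observed spectra reveal the eigenvalues, the diagonal and the leading minors of one $r\times r$ matrix. For $0<\varepsilon<1$ let

$$\xi_k=\varepsilon^{r+1-k},\qquad X=\operatorname{diag}(\xi_1,\dots,\xi_r),\qquad Y=1+X,\qquad\delta=\varepsilon^{2r^2}.$$

Take $A=Y\oplus0$ and $B=-Q$, where $Q$ is a uniformly distributed orthogonal projection of rank $r$. A polynomial change of the coordinates $(y_1,y_2)$ turns this curve into a coordinate axis. By (i) and (v), the resulting measure $d\varepsilon\,P_\varepsilon(dy_3,dy_4)$ has level at most $d$.

Let $J$ be the upper left $r\times r$ corner of $Q$. It has the Jacobi density, proportional to $\det(1-J)^{n-2r}$ on $0<J<1$ [15]. Define $W$ by

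$$\delta W=Y^{1/2}(1-J)Y^{1/2}.$$

Its density is a constant, independent of $\varepsilon$, times

$$(\delta^r/\det Y)^{n-r}\,(\det W)^{n-2r}\qquad\text{on }0<W<Y/\delta.\tag{3.8}$$

Write $A=T_1YT_1^*$ and $Q=T_2T_2^*$ with $n\times r$ isometries $T_1,T_2$, so that $J=T_1^*QT_1$. Sylvester's identity followed by a Schur complement gives

$$\begin{aligned}\det(z-A-bQ)&=z^{n-2r}\det\big[(z-b)(z-Y)-bYJ\big]\\&=z^{n-2r}\det\big[z^2-z(Y+b)+b\delta W\big].\end{aligned}$$

Take $b=-1$ and $b=-\lambda$. Up to signs, the coefficients of

$$f(z)=\det[z^2-zX-\delta W],\qquad g(z)=\det[z^2-z(1-\lambda+X)-\lambda\delta W]\tag{3.9}$$

are then elementary symmetric functions of $y_3$ and of $y_4$.

Let $W_I$ denote a principal submatrix of $W$, and $W^{(k)}$ the leading one of order $k$. As $\varepsilon\to0$, uniformly for bounded $W$ and coefficientwise in $\zeta$,

$$\begin{aligned}(-\delta)^{-r}g(\delta\zeta)&=\det[(1-\lambda)\zeta+\lambda W]+O(\varepsilon),\\ -\delta^{-1}f(\xi_k)&=W_{kk}\prod_{j\ne k}\xi_k(\xi_k-\xi_j)+O(\delta),\\ (-\delta)^{-r}f(\delta\zeta)&=\sum_I\zeta^{r-|I|}\det W_I\prod_{j\notin I}\xi_j+O(\delta).\end{aligned}\tag{3.10}$$

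Since $\lambda\ne0,1$, the first line recovers in the limit the elementary symmetric functions $e_k(W)$ of the eigenvalues. The second recovers $W_{kk}$, because the product vanishes to order at most $2r(r-1)$ in $\varepsilon$. In the third, the coefficient of $\zeta^{r-k}$ divided by $\xi_{k+1}\cdots\xi_r$ tends to $\det W^{(k)}$. In addition, the coefficient of $z^{2r-2}$ in $f$ is exactly $e_2(X)-\delta\operatorname{tr}W$.

Consequently there is a polynomial map $\Psi_\varepsilon(y_3,y_4)$, with coefficients rational in $\varepsilon$, whose first component equals $\operatorname{tr}W$ and which converges, uniformly for bounded $W$, to

$$\Psi(W)=\big(e_1(W),\dots,e_r(W),\sigma,\Pi\big),\qquad\sigma=\sum_{k<r}\operatorname{tr}W^{(k)},\quad\Pi=\prod_{k<r}\det W^{(k)}.\tag{3.11}$$

Take the image of $P_\varepsilon$ under $\Psi_\varepsilon$ and divide it by the first factor of (3.8). The supports of the $P_\varepsilon$ are uniformly bounded, so by (iii) and (i) this family has level at most $d$.

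A compactly supported test function bounds $\operatorname{tr}W$, and hence bounds the positive matrix $W$ uniformly in $\varepsilon$. The family therefore converges vaguely to a constant multiple of the image $\omega$ of $(\det W)^{n-2r}\,1_{W>0}\,dW$ under $\Psi$. By (v), $\omega$ has level at most $d$.

Given the eigenvalues $0<w_1<\dots<w_r$ of $W$, the $\binom r2$ eigenvalues $a_{kj}$ of $W^{(1)},\dots,W^{(r-1)}$ are uniformly distributed on the polytope $\Gamma(w)$ of interlacing arrays with top row $w$. Its volume is $\prod_{j<k}(w_k-w_j)/(k-j)$ [16]. In these variables $\sigma=\sum a_{kj}$ and $\Pi=\prod a_{kj}$.

In $\omega$, change variables from the $e_k$ to $w$, and divide by a rational function of $w$ so that the weight becomes $dw\,da$. Add a variable $t$, multiply by $\Pi^{-1}e^{\sigma+t/\Pi}$, and integrate over $\sigma$ and $\Pi$. For $w$ in a compact set, $(\sigma,\Pi)$ stays in a compact subset of $\mathbb R\times(0,\infty)$. By (i)–(iii), the function

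$$\Phi(w,t)=\int_{\Gamma(w)}\Pi^{-1}e^{\sigma+t/\Pi}\,da=\sum_{\ell\ge0}\frac{t^\ell}{\ell!}\int_{\Gamma(w)}\prod_{k,j}e^{a_{kj}}a_{kj}^{-\ell-1}\,da_{kj}$$

has level at most $d+1$.

A primitive of $e^aa^{-\ell-1}$ is increasing on $(0,\infty)$, so using it as a new variable preserves interlacing. The volume formula then gives, with $w_j=e^{v_j}$,

$$\Phi=\sum_{\ell\ge0}\frac{t^\ell}{\ell!}\prod_{1\le j<k\le r}\frac1{k-j}\int_{v_j}^{v_k}\exp(e^v-\ell v)\,dv.\tag{3.12}$$

On compact subsets of $\mathbb C^r$ the integrals grow at most exponentially in $\ell$. Hence (3.12) is an entire function of $(v,t)$. Continue it to a neighbourhood of $v_j=2\pi\mathrm ij$. This gives a branch of $\Phi$ which is analytic near $w=(1,\dots,1)$. At that point the integral from $v_j$ to $v_k$ equals $2\pi\mathrm i(k-j)/\ell!$, by the residue theorem. On this branch, therefore,

$$\Phi(1,\dots,1,t)=(2\pi\mathrm i)^{\binom r2}\sum_{\ell\ge0}\frac{t^\ell}{(\ell!)^{\binom r2+1}}.\tag{3.13}$$

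By (i) and (v), this function has level at most $d+1$. ∎

**Proof of part (b).** The bound is trivial for $n<4$, so let $n\ge4$ and suppose that (2.2) holds. The integrand is triangular on each of the finitely many components of a set $\{q\ne0\}$. By lemma 3, using (iv) with $q^2$, it has level at most $pn+m$. By (vi) and analytic continuation, so does $Z_c$ on $\mathbb R^{pn}$. Lemmas 4, 5 and 2 now give

$$\binom r2+1\le pn+m+4n+1,$$

which is (2.4). ∎

**Proof of part (a).** We iterate Kazakov's device [3]. The induction is on $p$, and we allow complex couplings. For any numbers $u_j$, put $\tilde c_{0j}=u_j$ and $\tilde c_{ij}=c_{ij}-u_iu_j$. Then (3.5) gives

$$Z_c\ \propto\ e^{-\frac12\sum_ju_j^2|x_j|^2}\int Z_{\tilde c}\ \Delta(x_0)^2e^{-|x_0|^2/2}\,dx_0.\tag{3.14}$$

If $p=3$, either the graph is already a forest, or we can solve the three equations $u_iu_j=c_{ij}$. In the latter case the graph of $\tilde c$ is a star, and $h=1$.

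If $p\ge4$, an internal edge of the tree gives a partition $S|T$ with $|S|,|T|\ge2$ and $c_{ij}=u_iu_j$ on $S\times T$. We take $u=0$ if this block vanishes. The vertex 0 separates $S$ from $T$ in the graph of $\tilde c$. So $Z_{\tilde c}$ is the product of the angular integrals for $S\cup\{0\}$ and $T\cup\{0\}$.

Both pieces have rank-width at most one. For the first, use the part of the tree on the side of $S$, with 0 as a new leaf. If an edge cuts off $I\subset S$, the columns of its block in $\tilde c$ are linear combinations of the columns of its block in $c$. The second piece is treated alike. The number of added matrices is thus at most

$$1+(2|S|-3)+(2|T|-3)=2p-5.$$

Integrate the added matrices in the reverse order of their introduction. Each stage is then an instance of (3.14). Since $Z_{\tilde c}$ grows at most exponentially in $x_0$, the integrand and its derivatives decrease rapidly, locally uniformly in the other variables. This proves (2.3).

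It remains to show that $Z_c$ is triangular. Call a module Gaussian if each of its composition factors is the direct image of $\mathcal O_\Lambda e^Q$, for a linear subspace $\Lambda$ and a quadratic form $Q$ on it. Inverting a linear form $\ell$ either kills such a factor, or extends it by the one supported on $\Lambda\cap\{\ell=0\}$. By (1.4), the integrand of (2.3) therefore generates a Gaussian module.

The right exact operation $M\mapsto M/\partial_yM$ preserves Gaussian modules, as we check on one factor. If the $y$ axis is not contained in $\Lambda$, the projection embeds $\Lambda$ and the factor keeps its form. Otherwise $\Lambda=\Lambda'\times\mathbb C$ and $Q=ay^2+\ell y+Q'$. The result is $e^{Q'-\ell^2/4a}$ on $\Lambda'$ if $a\ne0$. It is $e^{Q'}$ on $\Lambda'\cap\{\ell=0\}$ if $a=0$ and $\ell\ne0$, and it is zero if $a=\ell=0$.

By rapid decrease, each integration factors through such quotients, so $\mathcal D_{pn}Z_c$ is Gaussian. After tensoring with $\mathbb C(x)$, its composition series has quotients of dimension at most one. A basis adapted to this series, followed by $Z_c$, is a list satisfying (2.1). ∎

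**Proof of the corollaries.** For $p=3$ every partition has rank at most one. For the closed chain with $p=4$, the three products in the primality test are $c_1c_3$, $0$ and $c_2c_4$.

Let $p\ge5$. The edges crossing a partition of rank at most one form a complete bipartite graph, and there are at least two of them. The chain has degree two and contains no cycle of length four. So these edges are the two edges at a single vertex, which is alone on its side. The chain is therefore prime, and corollary 1 follows.

For corollary 2, give each row of the determinant its own $b$ integration variables and take the integrals outside. By (1.2) this gives an $Mb$-fold formula for $Z_c$ on a smaller ball where no $\Delta(x_j)$ vanishes. ∎

## 4. Conclusion

For fixed real bilinear couplings and formulas of the type (2.2), the Itzykson–Zuber integral and auxiliary Gaussian matrices achieve every possible reduction of the eigenvalue density to $O(n)$ integrations. Where they fail, the obstruction is always the joint law of the spectra of four members $A$, $B$, $A+B$, $A+\lambda B$ of a pencil, and the number of integrations stays of order $n^2$. We have not determined the best constant in (2.4), nor whether it grows with the length of a closed chain.

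## References

1. B. Eynard and M.L. Mehta, Matrices coupled in a chain. I. Eigenvalue correlations, J. Phys. A 31 (1998) 4449–4456, cond-mat/9710230.
2. Harish-Chandra, Differential operators on a semisimple Lie algebra, Amer. J. Math. 79 (1957) 87–120; C. Itzykson and J.-B. Zuber, The planar approximation II, J. Math. Phys. 21 (1980) 411–421.
3. V.A. Kazakov, Exactly solvable Potts models, bond- and tree-like percolation on dynamical (random) planar lattice, Nucl. Phys. B (Proc. Suppl.) 4 (1988) 93.
4. V.A. Kazakov, Solvable matrix models, hep-th/0003064, sections 1 and 2.
5. A. Morozov, Integrability and matrix models, hep-th/9303139, section 3.4.
6. V. Kazakov and Z. Zheng, Analytic and numerical bootstrap for one-matrix model and "unsolvable" two-matrix model, arXiv:2108.04830, section 1.
7. N.M. Katz, Nilpotent connections and the monodromy theorem, Publ. Math. IHÉS 39 (1970) 175–232.
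8. S. Oum, Rank-width and vertex-minors, J. Combin. Theory B 95 (2005) 79–100.
9. R. Hotta, K. Takeuchi and T. Tanisaki, *D-Modules, Perverse Sheaves, and Representation Theory*, Birkhäuser, 2008, chapters 1 and 3.
10. T. Mochizuki, Wild harmonic bundles and wild pure twistor D-modules, Astérisque 340 (2011), arXiv:0803.1344, section 19.4.
11. Y. Laurent and B. Malgrange, Cycles proches, spécialisation et D-modules, Ann. Inst. Fourier 45 (1995) 1353–1405; Ph. Maisonobe and Z. Mebkhout, Le théorème de comparaison pour les cycles évanescents, Sémin. Congr. 8 (2004) 311–389.
12. I.N. Bernstein, The analytic continuation of generalized functions with respect to a parameter, Funct. Anal. Appl. 6 (1972) 273–285.
13. N.M. Katz, On the calculation of some differential Galois groups, Invent. Math. 87 (1987) 13–61.
14. W.H. Cunningham, Decomposition of directed graphs, SIAM J. Algebraic Discrete Methods 3 (1982) 214–228; A. Bouchet, Reducing prime graphs and recognizing circle graphs, Combinatorica 7 (1987) 243–254.
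15. B. Collins, Product of random projections, Jacobi ensembles and universality problems arising from free probability, Probab. Theory Related Fields 133 (2005) 315–344.
16. Yu. Baryshnikov, GUEs and queues, Probab. Theory Related Fields 119 (2001) 256–274.
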